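\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\bX}{{\bf X}}
\newcommand{\bx}{{\bf x}}
\newcommand{\one}{{\bf 1}}

\title{\textbf{Adaptive estimation of an additive regression function without mixing}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the additive regression model when the covariates are read along a single trajectory, which need not be mixing, stationary or ergodic. Weak dependence is replaced by an unpredictability condition: a forecast $m$ steps ahead is uncertain at scale $(m/n)^H$. For every $H<1$ we prove that a component can be estimated, on any interval covered by the sample, as well as if the other components were known. A wavelet estimator that does not use the law of the design attains the adaptive univariate rate over Besov balls, and linear smoothers attain their oracle risk with leading constant one. This applies to one fractional Brownian path of any Hurst index and with any trend, observed over a fixed time horizon, although its bivariate occupation measures may be singular. The range of $H$ is sharp: at $H=1$ consistent estimation can be impossible.
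\end{abstract}

\section{Introduction}
\subsection{Problem statement}
Let $\bX_i=(X_{1,i},\ldots,X_{d,i})$, $1\le i\le n$, be random points of $[0,1)^d$. We observe these points and
\begin{equation}\label{model}
Y_i=\sum_{\ell=1}^d g_\ell(X_{\ell,i})+\varepsilon_i,\qquad 1\le i\le n,
\end{equation}
where $g_1,\ldots,g_d$ are unknown, one of them absorbing the intercept. We want to estimate a component $g_\ell$ up to an additive constant.

Stone's dimension reduction principle \cite{stone} says that this is no harder than a regression on one covariate. The obstacle is concurvity: a function of one covariate may be imitated, on the sample, by functions of the others. The usual way to exclude it is to let the empirical law of the design converge to a fixed law with bivariate densities. This is the role of stationarity and mixing. We ask whether the principle survives when no such convergence takes place.

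\subsection{Overview of previous work}
For independent observations, a component can be estimated to first order as if the others were known \cite{mln,hkm,wahl,gmw}. Recent work treats asymptotic equivalence \cite{jmr} and unknown designs \cite{fgl}.

For geometrically mixing data, oracle properties of kernel estimators are proved in \cite{wy}. Chesneau, Fadili and Maillot \cite{cfm} show that wavelet thresholding attains the adaptive univariate rate $(\ln n/n)^{2s/(2s+1)}$ when the design density is known. Vogt \cite{vogt} allows local stationarity and keeps mixing. Beyond mixing, Schienle \cite{schienle} assumes that pairs of covariates are Harris recurrent, and Dong and Linton \cite{dl} admit an integrated covariate alongside a stationary one and a time trend.

None of these results applies to covariates that follow a planar fractional Brownian path with $H>1/2$ over a fixed time interval. In that case the empirical law has a random limit, carried by a curve of dimension $1/H<2$, and the process is transient.

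\subsection{Contributions}
We prove that dimension reduction holds as soon as the design is sufficiently unpredictable. The main result, Theorem~\ref{geo}, is a uniform bound on concurvity. The Gram form of the additive model dominates that of the univariate model, with constant $1+o(1)$, on a subspace of polylogarithmic codimension. On the whole space it dominates it up to a polylogarithmic factor, modulo constants. The theorem requires no limit for the design and no bivariate density for its occupation measure. It is valid almost down to the resolution $1/n$.

From it we derive the adaptive univariate rate (Theorem~\ref{rate}) and the oracle constant (Theorem~\ref{oracle}). Theorem~\ref{sharp} shows that the exponent in our assumption cannot be improved.

The proof has three parts. First, different covariates are nearly orthogonal at fine scales, uniformly over all product subsets of the cube. Second, removing the poorly visited levels leaves a core on which only a few directions can be badly determined. Third, a determinant argument shows that only a few time blocks can substantially improve those directions. Unpredictability would produce many such blocks if a component were still badly determined at the end.

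\subsection{Paper organization}
Section~\ref{sec:assump} contains the assumptions and examples, and Section~\ref{sec:wav} the wavelet notation. The estimator and the bound on concurvity are given in Section~\ref{sec:estim}, and the risk bounds in Section~\ref{sec:minimax}. Section~\ref{sec:prior} compares them with earlier work. All proofs are in Section~\ref{sec:proofs}.

\section{Notations and assumptions}\label{sec:assump}
Write $[t]=\{1,\ldots,t\}$ and let $e_\ell$ be the $\ell$-th coordinate vector. The design is adapted to a filtration $(\FF_t)_{0\le t\le n}$. We fix $H\in[0,1)$ and $\Lambda\ge\max(d,\ln n)$, and put
\[
\Gamma_m=\Lambda\,(n/m)^H .
\]

\paragraph{Unpredictability assumptions.}
\begin{itemize}
\item[(U)] For $0\le t<i\le n$, the conditional law of $\bX_i$ given $\FF_t$ has a density $p_{i|t}$ such that, for every $\ell$,
\[
\|\partial_\ell\sqrt{p_{i|t}}\|_{\LL_2((0,1)^d)}\le\Gamma_{i-t}.
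\]
\end{itemize}
This bounds the Fisher information of forecasts. We also use a pathwise form of the condition. The Hellinger distance is the $\LL_2$ distance between root densities.
\begin{itemize}
\item[(T)] For $0\le t<t+m\le n$, every $\ell$ and every $z\in\RR$, the conditional laws given $\FF_t$ of $(\bX_i)_{i\ge t+m}$ and of $(\bX_i+ze_\ell \bmod 1)_{i\ge t+m}$ are at Hellinger distance at most $\Gamma_m|z|$.
\end{itemize}

\begin{proposition}\label{examples}
Condition (T) implies (U). Let $(\gamma_i)$ be any $\FF_0$-measurable sequence in $\RR^d$. For $0<H<1$ and $\Lambda$ larger than a constant, (T) holds in the following two cases.
\begin{enumerate}[(a)]
\item $\bX_i=\gamma_i+\Sigma B^H(i/n)\bmod 1$, where $\Sigma$ is invertible and $B^H$ is a standard $d$-dimensional fractional Brownian motion, independent of $(\gamma_i)$.
\item $\bX_i=\gamma_i+n^{-H}\sum_{k=1}^ia_{i-k}\zeta_k\bmod 1$, where $\sum_ka_kw^k=(1-w)^{-H-1/2}$ and the $\zeta_k$ are i.i.d., independent of $(\gamma_i)$, with a density of finite Fisher information on $\RR^d$.
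\end{enumerate}
Moreover, (U) holds with $H=0$ for every design, however adaptively chosen, such that $\|\partial_\ell\sqrt{p_{i|i-1}}\|_2\le\Lambda$ for all $i$ and $\ell$.
\end{proposition}

Reduction modulo one changes nothing if the path stays in the unit cube. A bounded path is brought to that case by a change of origin and units. The functions $g_\ell$ are not assumed to be periodic.

\paragraph{Occupation densities.}
Let $K=2^J$. A \emph{cell} is a dyadic interval of length $1/K$. Let $V_j$ be the space of functions that are constant on the dyadic intervals of length $2^{-j}$, and $P_j$ the orthogonal projection onto $V_j$. For $B\subset[n]$ set
\[
\mu_B=\frac1n\sum_{i\in B}\delta_{\bX_i},\qquad
L_{\ell,B}(x)=\frac Kn\,\#\{i\in B:\ X_{\ell,i}\text{ is in the cell of }x\},
\]
and $L_\ell=L_{\ell,[n]}$. Thus $\int v(x_\ell)\,d\mu_B=\int_0^1vL_{\ell,B}$ for $v\in V_J$.

An interval $A$ made of cells is \emph{covered} for the covariate $\ell$ in either of the following situations.
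\begin{itemize}
\item[(C1)] Condition (T) holds, and $L_\ell\ge1/\Lambda$ on $A$.
\item[(C2)] For some $t_0$, we have $L_{\ell',[t_0]}\ge1/\Lambda$ on $[0,1)$ for all $\ell'$, and $L_{\ell,[n]\setminus[t_0]}\ge1/\Lambda$ on $A$.
\end{itemize}
These inequalities are observable, and each involves one covariate at a time. In (C1), nothing is asked of the occupation densities of the other covariates.

\paragraph{Assumptions on the errors and the components.}
The following are not needed for Theorem~\ref{geo}. Given the whole design, the errors satisfy
\begin{equation}\label{noise}
\EE\exp\Big(\sum_ia_i\varepsilon_i\Big)\le\exp\Big(\frac{\sigma^2}2\sum_ia_i^2\Big),\qquad a\in\RR^n,
\end{equation}
with $\sigma>0$ known. They are then centred, with covariance matrix at most $\sigma^2$ times the identity. Stationary Gaussian errors with bounded spectral density, independent of the design, are an example.

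For some $\beta\in(0,1/2]$ and $C_0$, every component satisfies
\begin{equation}\label{osc}
\sup|g_\ell|\le C_0,\qquad 2^{-j}\sum_I(\mathrm{osc}_I\,g_\ell)^2\le C_0^2\,2^{-2j\beta}\quad(j\ge0),
\end{equation}
where $I$ runs over the dyadic intervals of length $2^{-j}$. This holds for H\"older functions of order at least $\beta$. With $\beta=1/2$ it holds for functions of bounded variation.

\section{Wavelets and Besov balls}\label{sec:wav}
Fix an interval $A\subset[0,1)$ with dyadic endpoints. Let
\[
\{\phi_k:\ 0\le k<2^\tau\}\cup\{\psi_{j,k}:\ j\ge\tau,\ 0\le k<2^j\}
\]
be the orthonormal wavelet basis of \cite{cdv}, transported affinely to $A$, with more than $s$ vanishing moments. The constants lie in the span of the $\phi_k$. A function $h$ belongs to the Besov ball $\mathbf B^s_{p,\infty}(M)$ if $b_{j,k}=\int_Ah\psi_{j,k}$ satisfies
\[
\sup_{j\ge\tau}\,2^{j(s+1/2-1/p)}\Big(\sum_k|b_{j,k}|^p\Big)^{1/p}\le M .
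\]
This ball contains those with a finite third index. The risk of an estimator $\widetilde g$ of $g_\ell$ is taken modulo constants and given the design:
\[
\mathcal R(\widetilde g)=\EE\Big(\inf_{a\in\RR}\int_A(\widetilde g-g_\ell-a)^2\ \Big|\ \bX_1,\ldots,\bX_n\Big).
\]

\section{The estimator}\label{sec:estim}
\subsection{Pilot estimator}
For $u=(u_1,\ldots,u_d)\in V_J^d$, write $u_+(\bx)=\sum_\ell u_\ell(x_\ell)$ and $\|u\|^2=\sum_\ell\|u_\ell\|_2^2$. The pilot estimator is
\begin{equation}\label{pilot}
\widehat u=\mathop{\rm argmin}_{u\in V_J^d}\ \sum_{i=1}^n\big(Y_i-u_+(\bX_i)\big)^2+\|u\|^2 .
\end{equation}
Its behaviour is governed by the quadratic form
\[
Q(u)=\frac1n\sum_{i=1}^nu_+(\bX_i)^2+\frac1n\|u\|^2 .
\]
If the other components were known, the corresponding form would be $\int u_\ell^2L_\ell$. Our main result compares the two.

\begin{theorem}[Bound on concurvity]\label{geo}
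For every $H\in[0,1)$ there are constants $C_H$ and $n_H$, depending only on $H$, with the following property. Suppose that (U) holds, $n\ge n_H$ and $\Lambda^{C_H}\le K\le n\Lambda^{-C_H}$. Then, on an event $\mathcal E$ of probability at least $1-n^{-2}$, there is a subspace $W\subset V_J^d$ of codimension at most $\Lambda^{C_H}$, determined by the design, such that for every $\ell$ and every interval $A$ covered for the covariate $\ell$,
\begin{align}
\inf_{a\in\RR}\int_A(u_\ell-a)^2&\le\Lambda^{C_H}Q(u)&&\text{for all }u\in V_J^d,\label{geo1}\\
\int_Au_\ell^2L_\ell&\le(1+\Lambda^{-1})\,Q(u)&&\text{for all }u\in W.\label{geo2}
\end{align}
\end{theorem}

\begin{proposition}[Regularity of the occupation densities]\label{regular}
The event $\mathcal E$ can be chosen so that, for every $\ell$,
\[
L_\ell\le2\Lambda^4,\qquad L_\ell(x)\le4L_\ell(x')+\Lambda^{-2}\quad\text{if }|x-x'|\le\Lambda^{-C_H}.
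\]
\end{proposition}

\begin{remark}
At most a fraction $5/\Lambda$ of the observations satisfy $L_\ell(X_{\ell,i})<5/\Lambda$. So under (T), all the others lie in covered intervals of length at least $\Lambda^{-C_H}$.
\end{remark}

\begin{remark}
The conclusions of Theorem~\ref{geo} are properties of the points $\bX_i$ alone. By the Cauchy--Schwarz inequality they remain true, with probability $1-O(1/n)$, under any law whose density with respect to an admissible one is bounded in $\LL_2$. By Girsanov's theorem, this includes Brownian motion with any bounded adapted drift, with coverage as in (C1).
\end{remark}

For the statistical results we take $\Lambda=(\ln n)^\nu$ with a fixed $\nu\ge1$, and $K$ is the largest power of two not exceeding $n\exp(-\sqrt{\ln n})$. The conditions on $K$ in Theorem~\ref{geo} then hold for large $n$, whatever $H$ and $\nu$. Put
\[
r_n=n^{-\beta}\exp(\sqrt{\ln n}).
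\]

\begin{proposition}[Decomposition of the pilot]\label{decomp}
Suppose that (U), \eqref{noise} and \eqref{osc} hold and that $n$ is large. On $\mathcal E$, if $A$ is covered, then on $A$
\[
\widehat u_\ell=g_\ell+Z+R+\text{a constant}.
\]
Given the design, $\EE\int_AR^2\le r_n^2$. For each $\psi\in\LL_2(A)$ we have $\int_A\psi Z=\sum_ia_i\varepsilon_i$, where the $a_i$ depend only on $\psi$ and the design, and
\begin{equation}\label{var}
\sum_ia_i^2\le\frac{1+\Lambda^{-1}}n\int_A\frac{(P_J\psi)^2}{L_\ell}.
\end{equation}
\end{proposition}

\subsection{Soft thresholding estimator}
Let $\widehat a=\min_AL_\ell$ and $\widehat b_{j,k}=\int_A\widehat u_\ell\psi_{j,k}$, and let $j_1$ satisfy $n/2<2^{j_1}\le n$. When $\widehat a>0$, define
\begin{equation}\label{est}
\widehat g_\ell=\sum_k\Big(\int_A\widehat u_\ell\phi_k\Big)\phi_k+\sum_{j=\tau}^{j_1}\sum_k\mathrm{sign}(\widehat b_{j,k})\big(|\widehat b_{j,k}|-\lambda_n\big)_+\psi_{j,k},
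\end{equation}
where
\[
\lambda_n=2\sigma\sqrt{\frac{\ln n}{n\widehat a}}.
\]
This estimator uses neither the law of the design nor the parameters $H$, $\Lambda$, $s$, $p$ and $\beta$.

\section{Minimax results}\label{sec:minimax}
\begin{theorem}[Adaptive univariate rate]\label{rate}
Suppose that (U), \eqref{noise} and \eqref{osc} hold. Let $g_\ell\in\mathbf B^s_{p,\infty}(M)$, where either $p\ge2$ and $s>0$, or $1\le p<2$ and $s>1/p$. Suppose that $\beta>s/(2s+1)$. For large $n$, on $\mathcal E$, if $A$ is covered, then
\[
\mathcal R(\widehat g_\ell)\le C\Big(\frac{\ln n}{n\widehat a}\Big)^{2s/(2s+1)} .
\]
The bound is uniform over the components, and $C$ depends only on $s$, $p$, $M$, $\sigma$, $A$ and the basis.
\end{theorem}

The condition on $\beta$ always holds if $\beta=1/2$. When $\widehat a$ is bounded below, the rate is within a logarithmic factor of the univariate minimax rate $n^{-2s/(2s+1)}$; see \cite{tsybakov}.

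The next result concerns constants. Let $\widehat u_\ell^{\,\rm or}\in V_J$ be the oracle regressogram. On each cell it is the average of the values $Y_i-\sum_{\ell'\ne\ell}g_{\ell'}(X_{\ell',i})$ for which $X_{\ell,i}$ is in that cell.

\begin{theorem}[Oracle constant]\label{oracle}
Suppose that (U) and \eqref{osc} hold and that, given the design, the errors are centred and uncorrelated with variance $\sigma^2$. For large $n$, on $\mathcal E$, if $A$ is covered, then every bounded linear operator $\mathcal S$ on $\LL_2(A)$ that preserves constants satisfies
\[
\mathcal R(\mathcal S\widehat u_\ell)^{1/2}\le(1+\Lambda^{-1})\,\mathcal R(\mathcal S\widehat u_\ell^{\,\rm or})^{1/2}+3\|\mathcal S\|\,r_n .
\]
The operator may depend on the design.
\end{theorem}

If $\beta>s/(2s+1)$ and $\|\mathcal S\|$ is bounded, the last term is negligible compared with $n^{-s/(2s+1)}$. For $p\ge2$, a wavelet projection of dimension $n^{1/(2s+1)}$ therefore removes the logarithm from Theorem~\ref{rate}.

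\begin{corollary}[One fractional Brownian path]\label{fbm}
Let $0<H<1$ and $\bX(t)=\gamma(t)+\Sigma B^H(t)\bmod1$ for $t\in[0,1]$, where $\Sigma$ is invertible and $\gamma$ is H\"older of some positive order. Let $\bX_i=\bX(i/n)$. Almost surely the following holds. If the occupation measure of the $\ell$-th coordinate has density at least $a>0$ on $A$, then for all large $n$ the event $\mathcal E$ occurs, $A$ is covered and $\widehat a\ge a/10$. The conclusions of Theorems~\ref{rate} and~\ref{oracle} then hold under their assumptions on the errors and components.
\end{corollary}

Finally, the restriction $H<1$ cannot be removed.

\begin{theorem}[Failure at $H=1$]\label{sharp}
Let $d=2$ and $A=[0,1/4)$. For large $n$ there is a design satisfying (T) with $H=1$ and $\Lambda=(\ln n)^2$ for which, with probability at least $1-n^{-2}$, we have $L_1\ge1$ on $A$ and
\[
\inf_{\widetilde g}\ \sup_{g_1,g_2}\mathcal R(\widetilde g)\ge1/3072 .
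\]
Here $\widetilde g$ estimates $g_1$, the supremum is over $g_1(x)\in\{0,x\}$ and $3$-Lipschitz $g_2$ with $|g_2|\le1$, and the errors may even be zero.
\end{theorem}

\section{Relation to prior work}\label{sec:prior}
Theorem~\ref{rate} gives the rate of \cite{cfm} without stationarity, mixing or a known design density. It does not contain the theorem of \cite{cfm}, which needs no smoothness of the design density or of the other components, and which allows the design to depend on past errors. Our Theorem~\ref{geo} allows such dependence, but Theorems~\ref{rate} and~\ref{oracle} do not. We do not know whether the factor $\Lambda^{C_H}$ in \eqref{geo1} can be replaced by a random constant when (T) holds with bounded $\Lambda$.

Smoothing an undersmoothed additive fit is a standard device \cite{hkm,wahl,gmw}, and the condition $\beta>s/(2s+1)$ is that of Wahl \cite{wahl} for independent data. In \cite{wahl}, a positive angle between the component spaces is assumed under the population law, and the sharp constant comes from a Hilbert--Schmidt bound. Here no population law is available. The angle is proved, along the realized path.

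Several ingredients have known antecedents. Condition (U) is related to local nondeterminism \cite{berman} and to the predictability profiles of \cite{bpp}. Lemma~\ref{cut} is a weak regularity statement in the sense of \cite{fk}, and our cores are those of graph theory \cite{seidman}. The determinant count adapts an argument from stochastic regression \cite{laiwei}. Conditional small-ball bounds replace mixing for linear systems in \cite{simchowitz}. The analysis of soft thresholding follows \cite{donoho}.

\section{Proofs}\label{sec:proofs}
In Sections~\ref{sec:tech} and~\ref{sec:geo} we assume the hypotheses of Theorem~\ref{geo}. Since $\Lambda\ge\ln n$, we may suppose that $\Lambda$ exceeds any constant depending only on $H$. We use three conventions.
\begin{itemize}
\item A number is \emph{moderate} if it lies in $[\Lambda^{-C},\Lambda^C]$ with $C$ depending only on $H$. Finitely many moderate numbers will be chosen in turn, and $C_H$ is fixed afterwards.
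\item An event is \emph{overwhelming} if its complement has probability at most $n^Ce^{-\Lambda^2}$ with $C$ absolute. As $d,K\le n$, we only intersect polynomially many such events. Their intersection is $\mathcal E$.
\item Given $m\le n$, the \emph{blocks} are $B_b=\{(b-1)m+1,\ldots,bm\}\cap[n]$. For $b\ge2$, $\EE_b$ is conditional expectation given $\FF_{(b-2)m}$. If $\xi_b$ is known at the end of $B_b$, then the variables $\xi_b-\EE_b\xi_b$ with $b$ of a fixed parity are martingale differences.
\end{itemize}
We write $\|L_B\|=\max_\ell\sup_xL_{\ell,B}(x)$ and
\[
\eta_m=\Lambda^4\big(K/n+(m/n)^{1-H}\big).
\]
Since $H<1$, we can make $\eta_m$ smaller than any given moderate number, with $m$ a power of two and $n/m$ moderate.

\subsection{Technical results on the design}\label{sec:tech}
\begin{lemma}\label{dens}
Let $p=p_{i|t}$ with $i-t\ge m$. Then $\|\partial_\ell p\|_1\le2\Gamma_m$, and the one-dimensional marginals of $p$ are at most $3\Gamma_m$. For every Borel set $E$ and all $\ell,\ell'$,
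\begin{equation}\label{D}
\int_{\{x_\ell\in E\}}(p+|\partial_{\ell'}p|)\,d\bx\le6\Gamma_m^{3/2}|E|^{1/2}.
\end{equation}
\end{lemma}
\begin{proof}
We have $\partial_\ell p=2\sqrt p\,\partial_\ell\sqrt p$, so $\int_F|\partial_\ell p|\le2\Gamma_m(\int_Fp)^{1/2}$ for every Borel set $F$. This gives the first claim. A nonnegative function on $[0,1]$ is at most its integral plus its total variation, which gives the second. The left side of \eqref{D} is then at most $3\Gamma_m(3\Gamma_m|E|)^{1/2}$.
\end{proof}

\begin{lemma}\label{upper}
If $B\subset\{t+1,\ldots,t+m\}$ is nonrandom, then
\[
\PP(\|L_B\|>\eta_m\mid\FF_t)\le2dKe^{-\Lambda^2}.
\]
Hence, with overwhelming probability, $\|L_B\|\le\eta_m$ for all $m$ and all sets $B$ of at most $m$ consecutive indices.
\end{lemma}
\begin{proof}
Fix a covariate and a cell, and let $N$ count the visits to that cell during $B$. Given the past at any time, the expected number of visits in the next $m$ steps is at most
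\[
\frac3K\sum_{k\le m}\Gamma_k\le\frac{3\Lambda n^Hm^{1-H}}{(1-H)K}=:a .
\]
Conditioning at successive visits, as in Khas'minskii's lemma, gives $\EE\big(\binom Nk\mid\FF_t\big)\le a^k$. With $a'=\max(a,1)$, it follows that $\EE((1+1/(2a'))^N\mid\FF_t)\le2$. So $N>3a'\Lambda^2$ has conditional probability at most $2e^{-\Lambda^2}$. Finally, $3a'\Lambda^2K/n\le\eta_m$.
\end{proof}

\begin{lemma}\label{comp}
For $b\ge2$, let $\xi_b$ be known at the end of $B_b$, with $0\le\xi_b\le\|L_{B_b}\|$. With overwhelming probability, each of $\sum_b\xi_b$ and $\sum_b\EE_b\xi_b$ is at most twice the other plus $\Lambda^3\eta_m$.
\end{lemma}
\begin{proof}
Let $y_b=\eta_m^{-1}\xi_b\one\{\|L_{B_b}\|\le\eta_m\}\in[0,1]$. By convexity,
\[
\EE_be^{y_b}\le e^{2\EE_by_b},\qquad\EE_be^{-y_b}\le e^{-\EE_by_b/2}.
\]
Apply Markov's inequality to the resulting supermartingales, for each parity. With overwhelming probability,
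\[
\sum y_b\le2\sum\EE_by_b+2\Lambda^2,\qquad\sum\EE_by_b\le2\sum y_b+4\Lambda^2.
\]
By Lemma~\ref{upper}, $\xi_b=\eta_my_b$ for all $b$ with overwhelming probability. Since $\xi_b\le K$, that lemma also gives $\sum\EE_b(\xi_b-\eta_my_b)\le2ndK^2e^{-\Lambda^2}\le\eta_m$.
\end{proof}

\paragraph{Proof of Proposition~\ref{regular}.}
The first bound follows from $\eta_n\le2\Lambda^4$. For the second, choose $m$ with $\Lambda^3\eta_m\le\Lambda^{-3}$. The cells of $x$ and $x'$ lie in an interval of length at most $3\Lambda^{-C_H}$. By \eqref{D}, for $C_H$ large,
\[
\sum_{b\ge2}\EE_bL_{\ell,B_b}(x)\le\sum_{b\ge2}\EE_bL_{\ell,B_b}(x')+\Lambda^{-3}.
\]
Applying Lemma~\ref{comp} to both sums and bounding the first block by $\eta_m$, we get $L_\ell(x)\le4L_\ell(x')+6\Lambda^{-3}$. \qed

\medskip
We use the matrix Freedman inequality \cite[Corollary 1.3]{tropp}. Let $D_b$ be martingale differences with values in the $K\times K$ matrices and $\|D_b\|\le R$. Let $w$ be the larger of the norms of the predictable sums associated with $D_bD_b^*$ and $D_b^*D_b$. Then
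\begin{equation}\label{freedman}
\PP\Big(\Big\|\sum_bD_b\Big\|\ge x,\ w\le w_0\Big)\le2K\exp\Big(-\frac{x^2/2}{w_0+Rx/3}\Big).
\end{equation}

\begin{lemma}\label{small}
For every moderate $\delta\le1$ there is a moderate $\omega\le1$ such that, with overwhelming probability,
\[
\int|v(x_\ell)v'(x_{\ell'})|\,d\mu_{[n]}\le\delta
\]
for all $\ell\ne\ell'$ and all $v,v'\in V_J$ with $\|v\|_2\le1$, $\|v'\|_2\le1$ and $\|v\|_1\le\omega$.
\end{lemma}
\begin{proof}
We may take $v,v'\ge0$. Choose $m$ such that $\eta=\eta_m$ satisfies $3\Lambda^4\sqrt\eta\le\delta/2$. Define operators $C_b$ on $V_J$ by
\[
\langle f,C_bf'\rangle=\one\{\|L_{B_b}\|\le\eta\}\int f(x_\ell)f'(x_{\ell'})\,d\mu_{B_b}.
\]
By the Cauchy--Schwarz inequality, $\|C_b\|\le\eta$, $C_bC_b^*\preceq\eta L_{\ell,B_b}$ and $C_b^*C_b\preceq\eta L_{\ell',B_b}$, where the right sides act by multiplication.

Let $D_b=C_b-\EE_bC_b$. Then $\|D_b\|\le2\eta$ and $\EE_bD_bD_b^*\preceq\EE_bC_bC_b^*$, and likewise for the adjoints. By Lemmas~\ref{upper} and~\ref{comp}, $\sum_b\EE_bL_{\ell,B_b}\le\Lambda^5$ everywhere and for every $\ell$. Apply \eqref{freedman} to each parity, with $w_0=\Lambda^5\eta$ and $x=\Lambda^4\sqrt\eta$. With overwhelming probability all the indicators equal one, and
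\[
\Big\|\sum_{b\ge1}C_b-\sum_{b\ge2}\EE_bC_b\Big\|\le2\Lambda^4\sqrt\eta+\eta\le\delta/2 .
\]

It remains to bound $\langle v,\sum_b\EE_bC_bv'\rangle$. This is at most the supremum of $\int vv'p$ over densities $p$ as in Lemma~\ref{dens}. Let $E=\{v>\omega^{1/2}\}$, so that $|E|\le\omega^{1/2}$. The region $x_\ell\notin E$ contributes at most $(3\Gamma_m\omega)^{1/2}$. By \eqref{D}, the $\ell'$-th marginal of $p\one\{x_\ell\in E\}$ is at most $6\Gamma_m^{3/2}|E|^{1/2}$. By the Cauchy--Schwarz inequality, the region $x_\ell\in E$ therefore contributes at most $(18\Gamma_m^{5/2}|E|^{1/2})^{1/2}$. The total is at most $7\Gamma_m^{5/4}\omega^{1/8}$, which is at most $\delta/2$ for a suitable moderate $\omega$.
\end{proof}

\begin{lemma}\label{cut}
For every moderate $\delta$ there is $j_0$, with $2^{j_0}$ moderate, such that with overwhelming probability
\[
\Big|\int\Big(\prod_\ell f_\ell(x_\ell)-\prod_\ell P_{j_0}f_\ell(x_\ell)\Big)d\mu_{[t]}\Big|\le\delta
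\]
for all $t\le n$ and all $f_1,\ldots,f_d\in V_J$ with $|f_\ell|\le1$.
\end{lemma}
\begin{proof}
By telescoping, it suffices to bound $|\int\Psi\,d\mu_{[t]}|$ for $j_0<j\le J$, where
\[
\Psi=\prod_\ell f_\ell-\prod_\ell P_{j-1}f_\ell,\qquad f_\ell\in V_j,\quad|f_\ell|\le1.
\]
The integral is multilinear in $(f_\ell)$, so we need only consider the $2^{d2^j}$ choices with values $\pm1$. Use blocks of length $m=\lceil n2^{-2j/(1+H)}\rceil$. For $p$ as in Lemma~\ref{dens},
\[
\Big|\int\Psi p\Big|\le\|p-P_{j-1}^{\otimes d}p\|_1\le2^{1-j}\sum_\ell\|\partial_\ell p\|_1\le4d\,\Gamma_m2^{-j}.
\]
Each block contributes at most $2m/n$ in absolute value. Apply Azuma's inequality to each parity, and take a union bound over the signs and over $t$. With overwhelming probability,
\begin{align*}
\Big|\int\Psi\,d\mu_{[t]}\Big|&\le\frac{2m}n+4d\,\Gamma_m2^{-j}+16\Big(\frac mn(d2^j+\Lambda^2)\Big)^{1/2}\\
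&\le C\Lambda^2\big(2^{-j(1-H)/4}+(2^j/n)^{1/2}\big).
\end{align*}
The sum over $j$ is at most $C\Lambda^2(2^{-j_0(1-H)/4}+(K/n)^{1/2})$, with $C$ depending only on $H$. This is at most $\delta$ if $j_0$ and $C_H$ are large enough.
\end{proof}

A \emph{box} is a tuple $S=(S_1,\ldots,S_d)$ of unions of cells. We also write $S$ for the product of these sets.

\begin{proposition}\label{ortho}
For every moderate $\delta\le1$ there is $j_0$, with $2^{j_0}$ moderate, such that the following holds with overwhelming probability. For all $t\le n$, all boxes $S$, all $\ell\ne\ell'$ and all $v,v'\in V_J$ supported in $S_\ell$ and $S_{\ell'}$ respectively, with $P_{j_0}v=0$,
\[
\Big|\int_Sv(x_\ell)v'(x_{\ell'})\,d\mu_{[t]}\Big|\le4\delta\|v\|_2\|v'\|_2 .
\]
\end{proposition}
\begin{proof}
Take $\omega$ from Lemma~\ref{small}, and $j_0$ from Lemma~\ref{cut} with accuracy $\delta\omega^2$. Normalize $\|v\|_2=\|v'\|_2=1$. Write $v=v_0+v_1$ with $v_1=v\one\{|v|>1/\omega\}$, so that $\|v_1\|_1\le\omega$. Split $v'$ in the same way. The terms $v_1v'$ and $v_0v_1'$ contribute at most $\delta$ each, by Lemma~\ref{small}.

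Apply Lemma~\ref{cut} to $\omega v_0$, $\omega v_0'$ and the indicators of the remaining sides of $S$. The term $v_0v_0'$ then contributes at most
\[
\delta+\int|P_{j_0}v_0(x_\ell)|\,|P_{j_0}v_0'(x_{\ell'})|\,d\mu_{[n]}.
\]
Now $P_{j_0}v_0=-P_{j_0}v_1$, and $P_{j_0}$ contracts both $\LL_1$ and $\LL_2$. So Lemma~\ref{small} bounds the last integral by $\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{geo}}\label{sec:geo}
\paragraph{(i) Cores.}
Let $c>0$ be a threshold, fixed in step (ii). Write $L^S_{\ell,B}$ for the occupation density of the indices $i\in B$ with $\bX_i\in S$. Call $S$ \emph{stable} for $B$ if $L^S_{\ell,B}\ge c$ on $S_\ell$ for every $\ell$. A coordinatewise union of stable boxes is stable. Hence there is a largest stable box $S(B)$, the \emph{core} of $B$, whose sides may all be empty. It increases with $B$. Moreover
\begin{equation}\label{peel}
\mu_B\big([0,1)^d\setminus S(B)\big)\le dc .
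\end{equation}
To see this, start from the full cube and delete, one at a time, a cell that violates stability. Each of at most $dK$ deletions removes mass less than $c/K$, and the final box is stable.

\paragraph{(ii) Regular observations.}
Choose the following moderate parameters, in this order. The lengths $m_0$ and $m_1$ are powers of two, with $n/m_0$ and $n/m_1$ moderate. First take $m_0$ with $\Lambda^3\eta_{m_0}\le\Lambda^{-4}$. Next take a dyadic $\epsilon_0\le1$, then $m_1\le m_0$, then $c\le1/\Lambda$, so that
\begin{equation}\label{choice}
\frac n{m_0}\Big(\Gamma_{m_0}\epsilon_0+\frac{d\eta_{m_1}+dc\,m_0/m_1}{\epsilon_0}\Big)\le\Lambda^{-4}.
\end{equation}
Call the blocks of length $m_1$ \emph{epochs}. An index $i$ in the epoch $\{t+1,\ldots,t+m_1\}$ is \emph{regular} if $\bX_i\in S([t])$. Let $L_\ell^{\rm reg}$ be the occupation density of the regular indices. We claim that, with overwhelming probability, on every covered interval,
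\begin{equation}\label{reg}
L_\ell^{\rm reg}\ge\frac1{2\Lambda},\qquad L^{S([n])}_{\ell,[n]}\ge(1-\Lambda^{-2})L_\ell .
\end{equation}

Under (C2), $S([t])$ is the whole cube for $t\ge t_0$. So every $i>t_0+m_1$ is regular, and \eqref{reg} follows from Lemma~\ref{upper}.

Under (C1), it suffices to prove that $L_\ell-L_\ell^{\rm reg}\le\Lambda^{-3}$ everywhere, since every regular point lies in $S([n])$. Use blocks $B_b$ of length $m_0$. Call $i\in B_b$ \emph{fresh} if $\bX_i$ lies outside the core of the earlier epochs of $B_b$. By monotonicity of cores, an index that is not regular is fresh. Let $\xi_b(x)$ be the $\ell$-th occupation density of the fresh indices of $B_b$. Set it to zero unless $\|L_{B_b}\|\le\eta_{m_0}$ and $\|L_B\|\le\eta_{m_1}$ for each epoch $B\subset B_b$.

Consider the core of the observations of $B_b$ up to the end of a given epoch. By \eqref{peel}, the fresh points of that epoch outside this core have mass at most $dc$. Each of its other fresh points has a coordinate in a cell that has just entered the core. Each of the $dK$ cells enters at most once, and it receives mass at most $\eta_{m_1}/K$ during that epoch. Therefore
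\[
\int_0^1\xi_b\le dc\,m_0/m_1+d\eta_{m_1}.
\]

Translating all points of $B_b$ by $ze_\ell$ modulo one, with $z\in\mathbb Z/K$, translates the function $\xi_b$ by $z$. Also $0\le\xi_b\le1$, and total variation is bounded by the Hellinger distance. So (T) gives, for $b\ge2$,
\[
\EE_b\xi_b(x)\le\EE_b\xi_b(x+z)+\Gamma_{m_0}|z| .
\]
Average over $z\in[0,\epsilon_0)\cap\mathbb Z/K$ and use \eqref{choice}. This yields $\sum_{b\ge2}\EE_b\xi_b(x)\le\Lambda^{-4}$. By Lemmas~\ref{upper} and~\ref{comp},
\[
L_\ell-L_\ell^{\rm reg}\le\eta_{m_0}+3\Lambda^{-4}\le\Lambda^{-3}.
\]
This proves \eqref{reg}.

\paragraph{(iii) Proof of \eqref{geo2}.}
Apply Proposition~\ref{ortho} with $4d\delta=c\Lambda^{-2}$, and put $D=d2^{j_0}$. For $t\le n$ and $S=S([t])$, define
\[
Q_t(u)=\int u_+^2\,d\mu_{[t]}+\frac1n\|u\|^2,\qquad W_t=\{u:\ P_{j_0}(u_\ell\one_{S_\ell})=0\text{ for all }\ell\}.
\]
The codimension of $W_t$ is at most $D$. For $u\in W_t$, restrict the integral to $S$ and expand the square. The cross terms are at most $4d\delta\sum_\ell\int_{S_\ell}u_\ell^2$ in absolute value. By stability,
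\begin{equation}\label{defect}
Q_t(u)\ge(1-\Lambda^{-2})\sum_\ell\int u_\ell^2L^S_{\ell,[t]}\ge\frac c2\sum_\ell\int_{S_\ell}u_\ell^2 .
\end{equation}
Take $t=n$ and $W=W_n$. Together with \eqref{reg} and $(1-\Lambda^{-2})^{-2}\le1+\Lambda^{-1}$, this gives \eqref{geo2}.

\paragraph{(iv) Few blocks are surprising.}
Let $\varrho=1+2d/c$ and $N_*=(n/m_1+1)(6D\Lambda+1)$. Choose a power of two $m\le m_1$, with $n/m$ moderate, such that
\begin{equation}\label{mchoice}
(N_*+\Lambda^3)\eta_m\le\Lambda^{-3}.
\end{equation}
From now on, blocks have length $m$. A block is \emph{inner} if it is not the first block of its epoch. For a block $B_b$ in the epoch $\{t+1,\ldots,t+m_1\}$, let
\[
S^b=S([t]),\qquad\Delta_b(u)=\int_{S^b}u_+^2\,d\mu_{B_b}.
\]
If $B_b$ is inner, then $(b-2)m\ge t$, so $S^b$ is $\FF_{(b-2)m}$-measurable. Call an inner block \emph{surprising} if $\Delta_b(u)>2\varrho\,Q_{(b-2)m}(u)$ for some $u$. We show that at most $N_*$ blocks are surprising or not inner.

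Fix an epoch, with its $t$ and its core $S$, and let $\Delta$ be the sum of its forms $\Delta_b$. Since $\eta_{m_1}\le1$, we have $\Delta(u)\le d\sum_\ell\int_{S_\ell}u_\ell^2$. Hence $Q_t+\Delta\le(1+dn)Q_t$ everywhere. By \eqref{defect}, $Q_t+\Delta\le\varrho Q_t$ on $W_t$. By the min-max principle, the eigenvalues of $Q_t+\Delta$ relative to $Q_t$ are at most $1+dn$, and at most $D$ of them exceed $\varrho$.

Let $b_1<\cdots<b_N$ be surprising blocks of this epoch, all of the same parity, and let $u^{(1)},\ldots,u^{(N)}$ witness this. Using the bilinear forms associated with the $\Delta_b$, put
\[
\lambda_k(u)=\frac{\Delta_{b_k}(u,u^{(k)})}{\Delta_{b_k}(u^{(k)})^{1/2}},\qquad G_k=Q_t+\sum_{k'\le k}\lambda_{k'}^2 .
\]
Then $\lambda_k^2\le\Delta_{b_k}$, with equality at $u^{(k)}$. Consequently $G_{k-1}\le Q_{(b_k-2)m}$, and
\[
\frac{\det G_k}{\det G_{k-1}}=1+\sup_{u\ne0}\frac{\lambda_k(u)^2}{G_{k-1}(u)}\ge2\varrho .
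\]
On the other hand, $G_N\le Q_t+\Delta$, and $G_N-Q_t$ has rank at most $N$. Therefore
\[
(2\varrho)^N\le\frac{\det G_N}{\det Q_t}\le(1+dn)^D\varrho^N .
\]
So $N\le D\log_2(1+dn)\le3D\Lambda$. Summing over parities and epochs proves the claim.

\paragraph{(v) Short intervals.}
Choose a moderate dyadic $\epsilon\le1$ with $6\Gamma_m^{3/2}\epsilon^{1/2}\le\Lambda^{-3}$. Fix $\ell$ and an interval $I$ made of at least two cells, with $|I|\le\epsilon$. Put $\mathcal V(u)=\inf_a\int_I(u_\ell-a)^2$. We prove that, with overwhelming probability, if $L_\ell^{\rm reg}\ge1/(2\Lambda)$ on $I$, then
\begin{equation}\label{short}
\mathcal V(u)\le M_1Q(u)\quad\text{for all }u,\qquad M_1=512\Lambda\varrho\,n/m .
\end{equation}

Let $\theta=\min\{Q(u):\mathcal V(u)=|I|\}$. For an inner block, let $u^b$ minimize $Q_{(b-2)m}$ subject to $\mathcal V(u)=|I|$. That form takes only finitely many values, so any fixed selection rule makes $u^b$ measurable with respect to $\FF_{(b-2)m}$. Since $Q_{(b-2)m}\le Q$,
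\begin{equation}\label{theta}
Q_{(b-2)m}(u^b)\le\theta .
\end{equation}
Let $v_b$ be $u^b_\ell$ minus its mean on $I$, so that $\int_Iv_b^2=|I|$. For every $a\in\RR$,
\begin{equation}\label{ball}
\int_I\min\{(v_b+a)^2,\,2v_b^2+8\}\ge|I|/8 .
\end{equation}
Indeed, if $|a|\le2$, the minimum is $(v_b+a)^2$, whose integral is at least $|I|$. If $|a|>2$, the minimum is at least $1/4$ on $\{|v_b|\le3/2\}$, a set of measure at least $5|I|/9$.

Call an inner block \emph{active} if $I\subset S^b_\ell$. This is known at time $(b-2)m$. For an active block and a cell $I_0\subset I$, set
\begin{align*}
\xi_b&=\frac1{10|I|}\int_{S^b\cap\{x_\ell\in I\}}\min\{(u^b_+)^2,\,2v_b(x_\ell)^2+8\}\,d\mu_{B_b},\\
\xi_b'(I_0)&=K\mu_{B_b}\big(S^b\cap\{x_\ell\in I_0\}\big).
\end{align*}
Set both to zero for the other blocks. Both lie between $0$ and $\|L_{B_b}\|$.

For $i$ in an active block, write $p_{i|(b-2)m}=p(x,y)$, where $x$ is the $\ell$-th coordinate and $y$ collects the others. Put
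\[
\pi_i=\int_{\prod_{\ell'\ne\ell}S^b_{\ell'}}\ \inf_{x\in I}p(x,y)\,dy ,
\]
using a version of $p$ that is absolutely continuous in $x$ for almost every $y$. For fixed $y$, the function $u^b_+$ is $v_b$ plus a constant. So \eqref{ball} gives the first inequality below. The second follows from \eqref{D}, which bounds the integral over $y$ of the oscillation of $p$ on $I$:
\[
\EE_b\xi_b\ge\frac1{80n}\sum_{i\in B_b}\pi_i,\qquad\EE_b\xi_b'(I_0)\le\frac1n\sum_{i\in B_b}(\pi_i+\Lambda^{-3}).
\]
Apply Lemma~\ref{comp} to both families and use \eqref{mchoice}. With overwhelming probability, for every cell $I_0\subset I$,
\begin{equation}\label{two}
\sum_b\xi_b'(I_0)\le320\sum_b\xi_b+163\Lambda^{-3}.
\end{equation}

Suppose now that $L^{\rm reg}_\ell\ge1/(2\Lambda)$ on $I$. Then every cell of $I$ belongs to the core at the start of some epoch. Let $I_0$ be a cell that is last to enter. Each regular observation in $I_0$ lies in an active block or in a block that is not inner. By step (iv) and \eqref{mchoice},
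\[
\sum_b\xi_b'(I_0)\ge\frac1{2\Lambda}-\Lambda^{-3}.
\]
A surprising block has $\xi_b\le\eta_m$. Any other active block has
\[
\xi_b\le\frac{\Delta_b(u^b)}{10|I|}\le\frac{\varrho\theta}{5|I|},
\]
by \eqref{theta}. There are at most $2n/m$ blocks, so \eqref{two} and \eqref{mchoice} give
\[
\frac1{2\Lambda}\le484\Lambda^{-3}+128\,\frac nm\,\frac{\varrho\theta}{|I|}.
\]
Thus $\theta\ge|I|/M_1$, which is \eqref{short}. There are at most $dK^2$ pairs $(\ell,I)$, so this holds for all of them at once.

\paragraph{(vi) Proof of \eqref{geo1}.}
Let $A$ be covered. By \eqref{reg}, inequality \eqref{short} applies to every interval $I\subset A$ made of cells with $|I|\le\epsilon$; it is trivial for a single cell. This settles the case $|A|\le\epsilon$.

Otherwise, cover $A$ by $k\le2/\epsilon$ such intervals of length $\epsilon$, with consecutive ones overlapping in length at least $\epsilon/2$. Let $a_1,\ldots,a_k$ be the means of $u_\ell$ on these intervals. Integrating over an overlap gives $(a_r-a_{r+1})^2\le8M_1Q(u)/\epsilon$. Hence
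\[
\int_A(u_\ell-a_1)^2\le18k^3M_1Q(u).
\]
The numbers $18k^3M_1$ and $D$ are moderate. Taking $C_H$ large enough completes the proof. \qed

\subsection{Statistical properties of the estimators}
In this subsection, expectations are conditional on the design.

\paragraph{Proof of Proposition~\ref{decomp}.}
Let $u^*=(P_Jg_1,\ldots,P_Jg_d)$ and $\rho_i=\sum_\ell(g_\ell-P_Jg_\ell)(X_{\ell,i})$. By the normal equations, $\widehat u=u^*+z+h$, where for all $w\in V_J^d$
\[
Q(z,w)=\frac1n\sum_i\varepsilon_iw_+(\bX_i),\qquad Q(h,w)=\frac1n\sum_i\rho_iw_+(\bX_i)-\frac1n\langle u^*,w\rangle .
\]
The Cauchy--Schwarz inequality, \eqref{osc} and $L_\ell\le2\Lambda^4$ give
\[
Q(h)\le\frac1n\sum_i\rho_i^2+\frac{\|u^*\|^2}n\le2d^2\Lambda^4C_0^2K^{-2\beta}+\frac{dC_0^2}n .
\]
Write $z=z'+z''$, with $z'\in W$ and $z''$ orthogonal to $W$ for $Q$. If $Q(w)=1$, then $\EE\,Q(z,w)^2\le\sigma^2/n$. Summing over a $Q$-orthonormal basis of the complement of $W$ gives $\EE\,Q(z'')\le\sigma^2\Lambda^{C_H}/n$.

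Put $Z=z'_\ell$. Let $R$ be the sum of $P_Jg_\ell-g_\ell$ and of $z''_\ell+h_\ell$ centred on $A$. By \eqref{geo1} and \eqref{osc}, $\EE\int_AR^2$ is at most a power of $\ln n$ times $K^{-2\beta}+1/n$. Since $\beta\le1/2$, this is at most $r_n^2$ for large $n$.

Finally, let $w\in W$ satisfy $Q(u,w)=\int_A\psi u_\ell$ for all $u\in W$. By \eqref{geo2},
\[
Q(w)=\sup_{u\in W\setminus\{0\}}\frac{(\int_A\psi u_\ell)^2}{Q(u)}\le(1+\Lambda^{-1})\int_A\frac{(P_J\psi)^2}{L_\ell}.
\]
Also $\int_A\psi Z=Q(z',w)=Q(z,w)=\sum_ia_i\varepsilon_i$ with $a_i=w_+(\bX_i)/n$, and $\sum_ia_i^2\le Q(w)/n$. This proves \eqref{var}. Only the first two moments of the errors have been used. \qed

\paragraph{Proof of Theorem~\ref{rate}.}
The map $\widehat u_\ell\mapsto\widehat g_\ell$ is $1$-Lipschitz on $\LL_2(A)$ and commutes with adding constants. By Proposition~\ref{decomp}, we may replace $\widehat u_\ell$ by $g_\ell+Z$ at a cost of $r_n$ in root risk. This is negligible, because $\beta>s/(2s+1)$ and $\widehat a\le1/|A|$.

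By \eqref{noise} and \eqref{var}, each coefficient $\zeta$ of $Z$ is sub-Gaussian with variance parameter $v^2=2\sigma^2/(n\widehat a)$, and $\lambda_n^2=2v^2\ln n$. Soft thresholding of $b+\zeta$ estimates $b$ with error at most $\min(|b|,2\lambda_n)+(|\zeta|-\lambda_n)_+$. Moreover,
\[
\EE(|\zeta|-\lambda_n)_+^2\le4v^2e^{-\lambda_n^2/(2v^2)}=4v^2/n.
\]
There are at most $2n$ thresholded coefficients. So the risk is at most a constant times
\[
v^2+\sum_{j,k}\min(b_{j,k}^2,\lambda_n^2)+\sum_{j>j_1}\sum_kb_{j,k}^2 ,
\]
where the $b_{j,k}$ are the coefficients of $g_\ell$.

By H\"older's inequality we may assume $p\le2$. The last sum is $O(n^{-2(s+1/2-1/p)})$, and $s+1/2-1/p>s/(2s+1)$. Split the middle sum at $2^{j_2}\asymp\lambda_n^{-2/(2s+1)}$. Above $j_2$, use $\min(b^2,\lambda_n^2)\le\lambda_n^{2-p}|b|^p$. This gives the bound
\[
C\,2^{j_2}\lambda_n^2+C\lambda_n^{2-p}2^{-j_2(sp+p/2-1)}\le C\lambda_n^{4s/(2s+1)},
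\]
which proves the theorem. \qed

\paragraph{Proof of Theorem~\ref{oracle}.}
On $A$ we have $\widehat u_\ell^{\,\rm or}=g_\ell+Z^{\rm or}+R^{\rm or}$, where $Z^{\rm or}$ consists of the cell averages of the errors. By \eqref{osc}, $\|R^{\rm or}\|_2\le C_0K^{-\beta}\le r_n$. A direct computation gives
\[
\mathrm{Var}\Big(\int_A\psi Z^{\rm or}\Big)=\frac{\sigma^2}n\int_A\frac{(P_J\psi)^2}{L_\ell}.
\]
By \eqref{var}, the covariance operator of $Z$ is at most $1+\Lambda^{-1}$ times that of $Z^{\rm or}$. The estimators $\mathcal S(g_\ell+Z)$ and $\mathcal S(g_\ell+Z^{\rm or})$ have the same bias. Hence
\[
\mathcal R(\mathcal S(g_\ell+Z))\le(1+\Lambda^{-1})\,\mathcal R(\mathcal S(g_\ell+Z^{\rm or})).
\]
Two applications of the triangle inequality finish the proof. \qed

\subsection{Examples and sharpness}
\paragraph{Proof of Proposition~\ref{examples}.}
Under (T), the conditional law of $\bX_{t+m}$ is continuous in total variation under translations, so it has a density. The difference quotients of its square root are bounded by $\Gamma_m$ in $\LL_2$, which gives (U).

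(a) Use the moving average representation \cite{mvn} of $B^H$ in terms of a Brownian motion. Let $\FF_t$ be generated by $(\gamma_i)$ and that motion up to time $t/n$. Adding a drift $k$ to the motion after time $t/n$ adds a constant multiple of $\mathcal I^{H+1/2}k$ to $B^H$, where $\mathcal I^\alpha$ is the Riemann--Liouville integral.

Take a smooth $h$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and put $k=\mathcal I^{3/2-H}h''$. Then $\mathcal I^{H+1/2}k=h$. Since $\int h''=0$, we have $k(y)=O(y^{-H-1/2})$ at infinity, so $k\in\LL_2$. By scaling, the function $h((ny-t)/m)$ is produced by a drift supported after time $t/n$, with $\LL_2$ norm $C(n/m)^H$. Multiplying this drift by $z\Sigma^{-1}e_\ell$ translates all $\bX_i$ with $i\ge t+m$ by $ze_\ell$. By the Cameron--Martin formula, the Hellinger distance is at most half the norm of the drift.

(b) Let $\FF_t$ be generated by $(\gamma_i)$ and $\zeta_1,\ldots,\zeta_t$. Put $h_i=\min\{(i-t)_+/m,1\}$ and define $(k_i)$ by
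\[
\sum_ik_iw^i=(1-w)^{H+1/2}\sum_ih_iw^i.
\]
Then $k_i=0$ for $i\le t$. Adding $zn^Hk_ie_\ell$ to each $\zeta_i$ translates each $\bX_i$ by $zh_ie_\ell$. The squared Hellinger distance is subadditive over products, so it is at most $Cz^2n^{2H}\sum_ik_i^2$. By Parseval's identity,
\begin{equation}\label{parseval}
\sum_ik_i^2\le C\int_0^\pi y^{2H-1}\min\{1,(my)^{-2}\}\,dy,
\end{equation}
which is at most $Cm^{-2H}$ for $0<H<1$.

The last assertion follows from the convexity of Fisher information, since $p_{i|t}$ is a mixture of the densities $p_{i|i-1}$. \qed

\paragraph{Proof of Corollary~\ref{fbm}.}
Take $\Lambda=\ln n$. By Proposition~\ref{examples} and the Borel--Cantelli lemma, $\mathcal E$ occurs for all large $n$. Let $x\in A$, and let $I\subset A$ be the dyadic interval containing $x$ whose length is in $(\Lambda^{-C_H}/2,\Lambda^{-C_H}]$. The path spends time at least $a|I|/2$ in the middle half of $I$. By H\"older continuity, it moves by $o(|I|)$ between sampling times. So at least $na|I|/2$ observations fall in $I$, and $L_\ell(x')\ge a/2$ for some $x'\in I$. Proposition~\ref{regular} gives $L_\ell(x)\ge a/10$ for large $n$, uniformly in $x$. \qed

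\paragraph{Proof of Theorem~\ref{sharp}.}
Let the $\zeta_k$ be independent standard Gaussian vectors in $\RR^2$, let $\sum_ka_kw^k=(1-w)^{-3/2}$, and put
\[
\bX_i=\frac i{2n}(1,1)+\frac1{12\,n\ln n}\sum_{k=1}^ia_{i-k}\zeta_k\ \bmod1 .
\]
For $H=1$, the right side of \eqref{parseval} is at most $Cm^{-2}(1+\ln m)$. So (T) holds with $\Lambda=(\ln n)^2$ for large $n$.

The increments of $\sum_ka_{i-k}\zeta_k$ have coefficients $\binom{2k}k4^{-k}\le(\pi k)^{-1/2}$ for $k\ge1$. Their coordinates therefore have variance at most $\ln n$. With probability at least $1-n^{-2}$, all these coordinates are at most $3\ln n$ in absolute value. On that event both coordinates of $\bX_i$ increase from $0$, with steps between $1/(4n)$ and $3/(4n)$. They stay below $1$ and reach $1/4$. Since $K=o(n)$, we get $L_1\ge1$ on $A$.

By linear interpolation, there is a $3$-Lipschitz function $F$ with $|F|\le1$ and $F(X_{2,i})=X_{1,i}$ for all $i$. The pairs $(g_1,g_2)=(0,0)$ and $(g_1,g_2)=(x,-F)$ give the same observations. Their first components are at squared distance $|A|^3/12=1/768$ modulo constants. Any estimator has risk at least a quarter of this under one of the two. \qed

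\end{document}
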